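# Differentially private exact recovery from any stable estimator, in polynomial time and at the optimal radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact recovery asks for a hidden discrete structure, such as the communities of a stochastic block model (SBM), without a single error. The standard route to $(\epsilon,\delta)$-differential privacy is the Stability mechanism, which releases an estimator's answer if that answer survives about $t_0=\log(1/\delta)/\epsilon$ changes to the input. For $\delta=n^{-c}$, checking this takes time $n^{O(\log n)}$. Known polynomial-time versions either use a certificate built for one estimator and one model, or run the estimator on a vanishing fraction of the data, which destroys the recovery threshold.

We show that neither is necessary. For any constants $\gamma,\eta>0$, we give one black-box mechanism that is private for every estimator and makes $\mathrm{poly}(1/\delta)$ calls to it, with polynomial post-processing. It succeeds whenever the estimator, on a random $1-\eta$ fraction of the data, tolerates $(1+\gamma)t_0$ deletions with probability $1-\delta^{\Omega(1)}$. The leading constant of this radius is optimal, and polynomially many calls are necessary. As a consequence, we determine the worst-case price of privacy for exact recovery. Every estimator that fails with probability at most $\delta$ can be made private in polynomial time at the cost of a factor arbitrarily close to $1/(1-e^{-\epsilon})$ in the amount of data, and no smaller factor suffices, even in unlimited time. We also find the exact stability radius of every labeled SBM with positive rates and logarithmic degree, and attain it efficiently.

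## 1 Introduction

Many problems in network analysis ask for a discrete structure hidden in random data. The best understood example is community detection in the stochastic block model. In its simplest form, $n$ vertices form two equal communities, with edge probability $a\log n/n$ inside a community and $b\log n/n$ across. *Exact recovery* of the communities has a sharp threshold at $\sqrt a-\sqrt b=\sqrt2$ [ABH16]. Similar thresholds are known for unequal communities, outliers and edge labels [AS15, YP16]. In these models, losing a constant factor of the data changes which instances can be solved.

When the data are sensitive, the output should satisfy differential privacy (DP) [DMNS06]. A natural tool is the Stability mechanism [DL09, TS13]. It computes how many records must change before a given estimator changes its answer, and releases the answer if a noisy version of that number exceeds $t_0=\log(1/\delta)/\epsilon$. Computing this number by search takes quasi-polynomial time.

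Seif et al. [SNVT22] applied this mechanism to symmetric SBMs. Nguyen and Vullikanti [NV24] treated three more models and proposed a fast version, which replaces the search by a test of concentration conditions that certify the stability of a semidefinite program (SDP). These conditions must be designed afresh for each model and each estimator. Their work leads to a general question. *Can every stable exact recovery algorithm be made private in polynomial time without moving its threshold, and what does privacy cost if the algorithm is only known to be correct?*

### 1.1 Our contributions

We answer both parts of the question.

- *A polynomial-time Stability mechanism for every estimator* (Theorem 1). The mechanism treats the estimator as a black box, and the set of possible answers may be infinite. Privacy and running time hold on every input. Utility needs stability only under deletions, at radius $(1+\gamma)t_0$, after a random $\eta$ fraction of the data is discarded. Both constants may be arbitrarily small.
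- *Lower bounds* (Theorem 2). The radius cannot be lowered below $(1-\eta)t_0$, and about $(2\eta)^{-t_0}$ calls are necessary. In particular, a polynomial-time mechanism cannot let $\eta$ tend to zero.
- *The exact price of privacy* (Theorem 3). Suppose an estimator fails with probability at most $\delta^\kappa$ on a random $s$ fraction of the data. If $s<1-e^{-\epsilon\kappa}$, private exact recovery is possible with polynomial overhead, with no stability assumption. If $s>1-e^{-\epsilon\kappa}$, it can be impossible for all private algorithms.
- *Block models* (Theorem 4). We compute the largest stability radius of a general labeled SBM and attain it in polynomial time. One argument covers asymmetric communities, censored edges and outliers, without knowledge of the edge probabilities.

The main difficulty is that polynomially many calls cannot examine all sets of $t_0$ deletions. We instead evaluate the estimator on a random symmetric table of subsamples, and score each answer by a harmonic mean of its error rates along the rows. Table 1 compares the result with earlier mechanisms.

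| Mechanism | Estimators | Requirement | Data per call | Time |
|---|---|---|---|---|
| Stability [DL09, TS13] | any | stable at radius about $t_0$ | all | $n^{O(\log n)}$ |
| Sample-and-aggregate [NRS07, TS13] | any | correct with large constant probability | $\Theta(1/\log n)$ fraction | polynomial |
| Fast Stability [NV24] | three SDPs | model-specific certificate | all | polynomial w.h.p. |
| Privacy wrappers [KL23, LRSS25] | any | stable under $O(t_0)$ deletions | all but $O(t_0)$ records | $n^{O(\log n)}$ |
| Covering designs [SS26] | any, finite range | all calls correct | $1-\eta$ fraction | solves hitting set |
| **Theorem 1** | any | stable under $(1+\gamma)t_0$ deletions | $1-\eta$ fraction | polynomial |

*Table 1: Mechanisms for exact recovery on $n$-vertex graphs, for constant $\epsilon$ and $\delta=n^{-c}$. In the last row, stability is assumed with probability $1-n^{-\Omega(1)}$.*

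### 1.2 Related work

Chen et al. [CCD+23] achieved private exact recovery in the binary symmetric SBM in polynomial time, within a constant factor of the non-private threshold. Cohen-Addad et al. [CEK+26] studied near-linear running time. Chen, Sridharan and Steurer [CSS26] obtained efficient pure DP algorithms for weak and almost exact recovery with two communities. These methods use the structure of the model, as does the tractable surrogate for the distance to instability in [GC26].

For arbitrary functions, Kohli and Laskowski [KL23] and Linder et al. [LRSS25] gave mechanisms that query only subsets of the input. They use the fact that two large stable subsets must intersect in a large set. Our Proposition 3 is an averaged and sharper form of that observation.

The closest work is that of Steinke and Steinke [SS26], who reduce the number of calls by discarding part of the data in each call. Their accuracy guarantee takes a union bound over all calls. Their post-processing solves a hitting set problem, and they leave computational efficiency open. Brown et al. [BLMS26] obtained polynomial time for monotone statistics. General reductions from robustness to privacy [AUZ23, HKMN23] are inefficient unless the estimator has further structure.

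We borrow several techniques. Theorem 2 adapts the packing and query arguments of [LRSS25, SS26]. Our final sampling step is a truncated exponential mechanism [MT07]. The sampling rate $1-e^{-\epsilon}$ also appears in the conversion of one-sided to two-sided privacy [GKK+24]. Lemma 1 uses the tensorization argument of hypercontractivity [Bon70], restricted to log-Lipschitz functions in the spirit of [BL97].

## 2 Preliminaries

**Data and estimators.** A dataset $x$ is a finite set of records. For graphs, the records are the edges. We write $x_s$ for the random subset that keeps each record independently with probability $s$. An estimator $f$ is a possibly randomized map from datasets to a countable set $\mathcal Y$. The symbol $\perp\notin\mathcal Y$ denotes refusal to answer. Logarithms are natural unless a base is shown.

**Exact recovery.** A model is a sequence of random pairs $(X,y)$, each consisting of a dataset and a ground truth. An algorithm $\mathcal A$ achieves exact recovery if $\Pr[\mathcal A(X)\ne y]=o(1)$.

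**Privacy model.** Two datasets are neighbors if they differ by adding or removing one record. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(x)\in E]\le e^\epsilon\Pr[\mathcal A(x')\in E]+\delta$ for all neighbors $x,x'$ and all sets $E$. On graphs this is edge privacy, where changing an edge label counts as two steps. For datasets at most $k$ steps apart, iteration gives
$$\Pr[\mathcal A(x)\in E]\le e^{\epsilon k}\big(\Pr[\mathcal A(x')\in E]+k\delta\big).\tag{1}$$
Throughout, $\epsilon>0$ is fixed, $\delta\to0$, and $t_0=\log(1/\delta)/\epsilon$.

**Stability.** The instability of $f$ at radius $t$ is
$$\mathrm{inst}_t(x,y)=\max_{S\subseteq x,\ |S|\le t}\Pr[f(x\setminus S)\ne y].$$
For deterministic $f$, it vanishes exactly when $f$ answers $y$ after any $t$ or fewer deletions. The classical Stability mechanism needs this at radius about $t_0$, and it needs stability under insertions as well.

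**Problem statement.** Given oracle access to $f$, design a mechanism that is $(\epsilon,\delta)$-DP for every $f$, runs in polynomial time, and outputs $y$ when $\mathbb E\,\mathrm{inst}_t(x_{1-\eta},y)$ is small. The radius $t$ and the loss $\eta$ should be as small as possible.

## 3 Exact Recovery under Differential Privacy

**Theorem 1.** (Complete proof in Appendix A.) *Fix $\epsilon>0$ and $\gamma,\eta\in(0,1/2)$. Let $\delta$ be sufficiently small, let $t=(1+\gamma)t_0$, and let $e^{-t}\le\beta\le32^{-16/\gamma}$. For every estimator $f$, Algorithm 1 has the following properties.*

1. *It is $(\epsilon,\delta)$-DP.*
2. *If $\mathbb E\,\mathrm{inst}_t(x_{1-\eta},y)\le\beta$, then on input $x$ it outputs $y$ with probability $1-\delta^{\Omega(1)}$.*
3. *On every input it makes at most*
$$N_{\rm calls}=\left(\frac{t}{\gamma\eta\log(1/\beta)}\right)^{O(t/\gamma)}$$
*non-adaptive calls to $f$, all on subsets of $x$. Its remaining work is polynomial in $N_{\rm calls}$ and in the lengths of the input and the answers.*

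*In particular, $N_{\rm calls}=\delta^{-O(1)}$ when $\beta=\delta^{\Omega(1)}$.*

The algorithm uses the parameters
$$\lambda=\frac{\log(1/\beta)}{2t},\qquad m=\left\lceil\frac{100}{\gamma\lambda}\log\frac1{\gamma\eta\lambda}\right\rceil,\qquad p=\frac{\eta e^{-\lambda m}}{4m},\qquad \rho=2p-p^2,$$
$$\alpha=\frac{\epsilon}{\log(2/p)},\qquad \tau=\delta^{(1+\gamma/2)/\alpha},\qquad M=\lceil\tau^{-2}\rceil,\qquad J=\lceil\log_2(1/\tau)\rceil .$$
In the main case $\beta=\delta^{\Theta(1)}$, the numbers $\lambda,m,p,\rho,\alpha$ are of constant order.

Define $\eta'$ by $(1-\rho)(1-\eta')=1-\eta$. The *voted estimator* $g(z)$ runs $f$ independently on $2m$ independent copies of $z_{1-\eta'}$. It returns the answer that occurs more than $m$ times, or $\perp$ if there is none.

> **Algorithm 1: Black-box Stability mechanism**
>
> 1. Draw independent sets $D_1,\dots,D_M\subseteq x$, each containing every record independently with probability $p$.
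> 2. For $i<j$, set $Z_{ij}=Z_{ji}=g\big(x\setminus(D_i\cup D_j)\big)$, using fresh randomness. Set $Z_{ii}=\perp$.
> 3. For each $y\in\mathcal Y$ that occurs in $Z$, compute
> $$q_y(i)=\frac1M\,|\{j:Z_{ij}\ne y\}|,\qquad H_y=\frac1M\sum_{i=1}^M\frac1{q_y(i)+\tau}.$$
> 4. Set $v_y=\delta^{-\gamma/8}\tau^\alpha\max\{0,\ H_y^\alpha-(2J+1)^\alpha\}$ and $V=\sum_yv_y$.
> 5. Output $y$ with probability $v_y/(1+V)$, and $\perp$ with probability $1/(1+V)$.

The same formulas define $H_y$ and $v_y$ for answers absent from the table, and they give $v_y=0$. The analysis has three steps.

**Step 1. Stability implies a very small error rate.** The hypothesis allows $f$ to fail with probability $\beta$, which is far larger than $\tau$. After voting, the error probability under deletion rate $\rho$ falls to roughly $\rho^{t}$, the probability of deleting $t$ prescribed records.

**Proposition 1.** *If $\mathbb E\,\mathrm{inst}_t(x_{1-\eta},y)\le\beta$, then $\Pr[g(x_{1-\rho})\ne y]\le(32\beta)^{m/2}\le\tau\,\delta^{50/\epsilon}$.*

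The votes are correlated through their common input, so this does not follow from a Chernoff bound. We use a hypercontractive inequality for functions that grow slowly under deletion.

**Step 2. Scores have bounded sensitivity.** A new record may change most entries of $Z$. However, it is deleted in about a $p$ fraction of the rows and columns, and those do not change. The unchanged rows stop $H_y$ from falling by much, and the unchanged columns stop it from rising by much.

**Proposition 2.** *The tables of two neighboring datasets can be coupled so that, with probability $1-o(\delta)$, their scores satisfy $p/2\le H'_y/H_y\le2/p$ for all $y\in\mathcal Y$.*

**Step 3. Few answers have large scores.** If row $i$ is almost entirely $y$ and row $j$ is almost entirely $z\ne y$, then the entry $Z_{ij}=Z_{ji}$ is an exception in one of them. Counting such exceptions gives the following.

**Proposition 3.** *In every symmetric table, (a) $H_yH_z\le2/\tau$ for all $y\ne z$, and (b) at most $J$ answers have $H_y>2J+1$.*

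Part (b) removes the dependence on $|\mathcal Y|$. Part (a) shows that two answers never have substantial weight at the same time. The normalization in line 5 therefore costs only an additive $o(\delta)$, rather than the usual factor of two in $\epsilon$.

**Exact recovery.** Steps 2 and 3 give privacy, and Steps 1 and 3 give utility. For random inputs we obtain the following.

**Corollary 1.** *Let $\delta=n^{-c}$ and $t=(1+\gamma)c\log n/\epsilon$. Suppose that inputs have size $\mathrm{poly}(n)$ and that $f$ runs in polynomial time. If $\mathbb E\,\mathrm{inst}_t(X_{1-\eta},y)\le n^{-\kappa}$ for some $\kappa>0$, then $(\epsilon,\delta)$-DP exact recovery is possible in worst-case polynomial time, with failure probability $n^{-\Omega(1)}$. If this expectation is only $o(1)$, it is possible in time $n^{O(\log\log n)}$.*

*Proof.* Take $\beta=\max\{n^{-\kappa/2},e^{-t}\}$ in the first case and $\beta=32^{-16/\gamma}$ in the second. By Markov's inequality, $(X,y)$ violates the hypothesis of Theorem 1(2) with probability at most $n^{-\kappa/2}$ and $o(1)$, respectively. ∎

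## 4 Lower bounds and the price of privacy

### 4.1 Radius and number of calls

**Theorem 2.** (Complete proof in Appendix B.) *Fix $\epsilon>0$ and $\eta\in(0,1/2)$, and let $\delta$ be sufficiently small.*

*(a) For each fixed $0<\theta<1-\eta$, there are $\kappa>0$ and an estimator $f$ such that no $(\epsilon,\delta)$-DP algorithm outputs $y$ with probability at least $2/3$ whenever $\mathbb E\,\mathrm{inst}_{\theta t_0}(x_{1-\eta},y)\le\delta^\kappa$.*

*(b) Fix $0<\theta<1$. Suppose a mechanism accesses $f$ only through calls on subsets of its input, and satisfies parts 1 and 2 of Theorem 1 for every $f$. Then it makes at least $\frac13(2\eta)^{-\lfloor\theta t_0\rfloor}$ calls in the worst case.*

Since $\gamma$ and $\eta$ are arbitrary, the optimal radius is $t_0$ to first order. For fixed $\gamma$, small $\eta$ and $\beta=\delta^{\Theta(1)}$, the optimal number of calls is $\eta^{-\Theta(t_0)}$.

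### 4.2 Estimators that are only known to be correct

**Theorem 3.** (Complete proof in Appendix B.) *Fix $\epsilon,\kappa>0$ and $s\in(0,1)$.*

*(a) If $s<1-e^{-\epsilon\kappa}$, there is a black-box mechanism that is $(\epsilon,\delta)$-DP for every $f$, makes $\delta^{-O(1)}$ calls and has polynomial post-processing. In every model with $\Pr[f(X_s)\ne y]\le\delta^\kappa$, it recovers $y$ from $X$ with probability $1-\delta^{\Omega(1)}$.*

*(b) If $s>1-e^{-\epsilon\kappa}$, there is a block model, with one cluster and isolated outliers, in which a linear-time estimator satisfies $\Pr[f(X_s)\ne y]\le\delta^\kappa$, but every $(\epsilon,\delta)$-DP algorithm recovers $y$ from $X$ with probability $o(1)$.*

**Proof sketch.** Subsampling deletes any prescribed $t$ records with probability $(1-s)^t$. An estimator whose failure probability is much smaller than this must therefore be stable, and Theorem 1 applies. For (b), we tune a planted cluster so that its minimum degree is below $t_0$ by a constant factor. A private algorithm cannot pick out the vertex of minimum degree from among the outliers.

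For a Poisson number of independent samples, subsampling simply rescales the expected sample size. With $\kappa=1$, privacy then costs a factor of $1/(1-e^{-\epsilon})$, up to arbitrarily small slack, over the sample size needed for confidence $1-\delta$.

Two consequences for $\delta=n^{-c}$ hold in every model. First, if $f$ fails on $X_s$ with probability at most $n^{-\kappa_0}$, private recovery is possible for all $\epsilon>(c/\kappa_0)\log\frac1{1-s}$. The convergence to the non-private threshold as $\epsilon\to\infty$, studied for particular SBMs in [SNVT22, NV24], is thus a general phenomenon. Second, if $f$ fails with probability $n^{-\omega(1)}$ for some fixed $s<1$, private recovery is possible for all fixed $\epsilon$ and $c$.

## 5 Stability analysis for SBMs

A *labeled SBM* has $K\ge2$ communities of sizes $|C_k|=(\pi_k+o(1))n$, where $\pi_k>0$. Independently for each pair $i\in C_k$, $j\in C_l$, there is an edge with label $h\in[L]$ with probability $Q^h_{kl}\log n/n$, and otherwise there is no edge. The matrices $Q^h$ are fixed, symmetric and entrywise positive. The ground truth $\sigma$ is the unordered partition. This class contains the asymmetric, censored and general structure models of [NV24] with positive rates, if the outliers are regarded as one more community.

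The *profile* of a vertex lists its number of edges of each label into each community, divided by $\log n$. For a vertex of $C_k$, its mean tends to $\mu_k=(\pi_lQ^h_{kl})_{l,h}$. Define
$$I(z;\mu)=\sum_j\Big(z_j\log\frac{z_j}{\mu_j}-z_j+\mu_j\Big),\qquad T_k=\{z\ge0:I(z;\mu_k)\le1\},$$
$$\Delta(z,z')=\max\{\|(z-z')_+\|_1,\|(z'-z)_+\|_1\},\qquad R=\min_{k\ne l}\ \min_{z\in T_k,\,z'\in T_l}\Delta(z,z').$$
The condition $R>0$ says that the sets $T_k$ are disjoint. This is the strict form of the non-private exact recovery condition [AS15, YP16].

**Theorem 4.** (Complete proof in Appendix C.) *Let $G$ be drawn from a labeled SBM.*

*(a) For $0<u<R$, there is a deterministic polynomial-time estimator, given only $K$ and $u$, with $\mathbb E\,\mathrm{inst}_{u\log n}(G,\sigma)\le n^{-\Omega(1)}$.*

*(b) For $u>R$, every estimator has $\mathbb E\,\mathrm{inst}_{u\log n}(G,\sigma)\ge1/2-o(1)$ for some sequence of partitions with the given limiting proportions.*

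*(c) If $c/\epsilon<R$, then $(\epsilon,n^{-c})$-DP exact recovery is possible in worst-case polynomial time. Beyond the privacy parameters, the algorithm needs only $K$ and sufficiently small constants $\gamma,\eta,\kappa$.*

Thus $c/\epsilon=R$ is the threshold of the stability approach when exact community sizes are unknown, and it is attained efficiently. Part (b) limits this approach only. Other private mechanisms can do better in a particular SBM.

**Remark.** In the censored model with edge rate $a$ and label noise $\xi$, the radius $R$ tends to zero as $a(\sqrt{1-\xi}-\sqrt\xi)^2$ decreases to $1$. By part (b), the additional condition $c/\epsilon<a$ stated in Theorem 2 of [NV24] cannot suffice for the Stability mechanism near that boundary. The Chernoff estimate in its proof omits a term of leading order. We use no result of [NV24].

## 6 Conclusion

The Stability mechanism has a polynomial-time black-box replacement that loses an arbitrarily small fraction of the data and needs only the optimal stability radius. This determines the worst-case price of privacy for exact recovery. For a new model, it remains only to prove a non-private statement: either stability under deletions or a polynomial failure bound. Our polynomial has a large exponent, which we have not optimized. We also leave open whether polynomial time is possible when stability holds only with probability $1-o(1)$.

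## References

- [ABH16] E. Abbe, A. Bandeira, G. Hall. Exact recovery in the stochastic block model. *IEEE Trans. Inf. Theory*, 2016.
- [AS15] E. Abbe, C. Sandon. Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. *FOCS*, 2015.
- [AUZ23] H. Asi, J. Ullman, L. Zakynthinou. From robustness to privacy and back. *ICML*, 2023.
- [BL97] S. Bobkov, M. Ledoux. Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution. *Probab. Theory Relat. Fields*, 1997.
- [BLMS26] G. Brown, E. Linder, M. Majid, V. Singhal. Privately estimating monotone statistics in polynomial time. arXiv:2605.27912.
- [Bon70] A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier*, 1970.
- [CCD+23] H. Chen, V. Cohen-Addad, T. d'Orsi, A. Epasto, J. Imola, D. Steurer, S. Tiegel. Private estimation algorithms for stochastic block models and mixture models. *NeurIPS*, 2023.
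- [CEK+26] V. Cohen-Addad, A. Epasto, H. Kaplan, H. Komlós, S. Lattanzi. An efficient private algorithm for community detection. arXiv:2606.14540.
- [CSS26] H. Chen, D. N. Sridharan, D. Steurer. Pure privacy for structured problems in polynomial time. arXiv:2612.34609.
- [DL09] C. Dwork, J. Lei. Differential privacy and robust statistics. *STOC*, 2009.
- [DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
- [GC26] J. Gu, T. T. Cai. Learning sparse support under differential privacy: adaptive algorithms and minimax limits. arXiv:2610.05867.
- [GKK+24] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sealfon. Individualized privacy accounting via subsampling with applications in combinatorial optimization. arXiv:2405.18534.
- [HKMN23] S. Hopkins, G. Kamath, M. Majid, S. Narayanan. Robustness implies privacy in statistical estimation. *STOC*, 2023.
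- [HWX16] B. Hajek, Y. Wu, J. Xu. Achieving exact cluster recovery threshold via semidefinite programming. *IEEE Trans. Inf. Theory*, 2016.
- [KL23] N. Kohli, P. Laskowski. Differential privacy for black-box statistical analyses. *PoPETs*, 2023.
- [LRSS25] E. Linder, S. Raskhodnikova, A. Smith, T. Steinke. Privately evaluating untrusted black-box functions. arXiv:2503.19268.
- [MT07] F. McSherry, K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.
- [NRS07] K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. *STOC*, 2007.
- [NV24] D. Nguyen, A. Vullikanti. Differentially private exact recovery for stochastic block models. *ICML*, 2024.
- [SNVT22] M. Seif, D. Nguyen, A. Vullikanti, R. Tandon. Differentially private community detection for stochastic block models. *ICML*, 2022.
- [SS26] G. F. Steinke, T. Steinke. Privately estimating black-box statistics. *COLT*, 2026. arXiv:2510.00322.
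- [TS13] A. Thakurta, A. Smith. Differentially private feature selection via stability arguments, and the robustness of the Lasso. *COLT*, 2013.
- [YP16] S.-Y. Yun, A. Proutiere. Optimal cluster recovery in the labeled stochastic block model. *NeurIPS*, 2016.

## Appendix A. The black-box Stability mechanism

### A.1 Parameters

Write $\ell=\lambda m$ and $z=\log\frac1{\gamma\eta\lambda}$. Since $\lambda\le1/2$, we have $z>2$. By the choice of $m$, we have $\gamma\ell=Cz$ for some $C\ge100$. Hence
$$\log(8m/\eta)=\log(8Cz)+z\le Cz/16=\gamma\ell/16.$$
It follows that
$$\gamma\ell\ge200,\qquad \log(2/p)\le(1+\gamma/16)\ell,\qquad \log(1/\tau)=(1+\gamma/2)\,t_0\log(2/p).\tag{2}$$
We also have $2m\rho e^{\lambda m}\le\eta$, $\alpha\le\epsilon$ and $\tau\le\delta^{1/\epsilon}$. For small $\delta$ we have $\tau\le p^2$. Uniformly in $\beta$, we have $\ell=O(\log t)$, so $J$ is polylogarithmic in $1/\delta$.

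### A.2 Proof of Proposition 1

**Lemma 1.** *Let $m\ge2$, $\lambda>0$ and $\rho,\eta\in(0,1)$ satisfy $2m\rho e^{\lambda m}\le\eta$, and let $(1-\rho)(1-\eta')=1-\eta$. Let $D,D'$ be independent random subsets of a finite set $x$, containing each element independently with probabilities $\rho$ and $\eta'$ respectively. Suppose $F:2^x\to[0,\infty)$ satisfies $F(U\cup\{e\})\le e^\lambda F(U)$ for all $U\subseteq x$ and $e\in x$. Then*
$$\Big(\mathbb E_D\big[(\mathbb E_{D'}F(D\cup D'))^m\big]\Big)^{1/m}\le\Big(\mathbb E\,F(D\cup D')^2\Big)^{1/2}.$$

*Proof.* First let $x=\{e\}$, and write $F_0=F(\emptyset)$ and $F_1=F(\{e\})$. We may assume that $(1-\eta)F_0+\eta F_1=1$. The variable $h=\mathbb E_{D'}F(D\cup D')$ equals $h_1=F_1$ with probability $\rho$, and $h_0=(1-\eta')F_0+\eta'F_1$ otherwise. Thus $\mathbb Eh=1$ and
$$\operatorname{Var}h=\rho(1-\rho)(1-\eta')^2(F_1-F_0)^2\le\rho(1-\eta)(F_1-F_0)^2.$$

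If $F_1\ge F_0$, then $h\le F_1\le e^\lambda F_0\le e^\lambda$. Otherwise $h\le h_0\le1/(1-\rho)$. Since $m\rho\le1/2$, both cases give $\max\{1,h\}^m\le2e^{\lambda m}$. Taylor's theorem at $1$ now yields
$$\mathbb Eh^m\le1+m^2e^{\lambda m}\operatorname{Var}h\le1+\frac m2\,\eta(1-\eta)(F_1-F_0)^2\le\big(1+\eta(1-\eta)(F_1-F_0)^2\big)^{m/2}.$$
The last expression is $(\mathbb EF^2)^{m/2}$, as required.

For general $x$ we use induction on $|x|$. Fix $e\in x$, and let $D_0,D_0'$ be the restrictions of $D,D'$ to $x\setminus\{e\}$. Let $W$ equal $\{e\}$ with probability $\eta$ and $\emptyset$ otherwise. Put
$$\Phi(D_0,W)=\mathbb E_{D_0'}F(D_0\cup D_0'\cup W).$$
For fixed $D_0$, the function $\Phi(D_0,\cdot)$ satisfies the growth hypothesis. By the one-element case, the left side of the lemma is at most
$$\big\|\,\|\Phi\|_{L^2(W)}\big\|_{L^m(D_0)}\le\big\|\,\|\Phi\|_{L^m(D_0)}\big\|_{L^2(W)}\le\big(\mathbb EF(D\cup D')^2\big)^{1/2}.$$
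The first inequality is Minkowski's inequality, using $m\ge2$. The second is the induction hypothesis for each fixed $W$. ∎

To prove the proposition, let $\phi(U)=\Pr[f(x\setminus U)\ne y]$ and define
$$F(U)=\max_{S\subseteq x\setminus U}e^{-\lambda|S|}\phi(U\cup S).$$
Then $F\ge\phi$, and $F$ satisfies the growth hypothesis of Lemma 1. Separating the cases $|S|\le t$ and $|S|>t$ gives
$$F(U)\le\max\{\mathrm{inst}_t(x\setminus U,y),\,e^{-\lambda t}\}.$$
The set $x\setminus(D\cup D')$ has the law of $x_{1-\eta}$. Since $\mathrm{inst}_t\le1$, we get $\mathbb EF(D\cup D')^2\le\beta+e^{-2\lambda t}=2\beta$.

If $g(x\setminus D)\ne y$, then at least $m$ of its $2m$ runs are wrong. Given $D$, the runs are independent, and each is wrong with probability $\mathbb E_{D'}\phi(D\cup D')$. By Lemma 1,
$$\Pr[g(x_{1-\rho})\ne y]\le\binom{2m}m\,\mathbb E_D\big[(\mathbb E_{D'}F(D\cup D'))^m\big]\le4^m(2\beta)^{m/2}=(32\beta)^{m/2}.$$

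Since $\beta\le32^{-16/\gamma}$ and $\beta^{m/2}=e^{-\ell t}$, this is at most $\exp(-(1-\gamma/16)\ell t)$. Moreover,
$$(1-\gamma/16)(1+\gamma)-(1+\gamma/2)(1+\gamma/16)=\frac{3\gamma}8-\frac{3\gamma^2}{32}\ge\frac\gamma4.$$
By (2), the bound is therefore at most $\tau e^{-\gamma\ell t_0/4}\le\tau\delta^{50/\epsilon}$. ∎

### A.3 Proof of Proposition 2

Let $x'=x\cup\{e\}$. Generate the sets $D_i$ and the table $Z$ for $x$. Independently, choose $B\subseteq[M]$ by including each index with probability $p$. For $x'$, use the set $D_i\cup\{e\}$ if $i\in B$, and $D_i$ otherwise.

If $i\in B$ or $j\in B$, both executions give the same input to $g$ at entry $(i,j)$, and we set $Z'_{ij}=Z_{ij}$. We generate the other entries of $Z'$ with fresh randomness. This is a valid coupling.

Condition on $Z$, fix $y$, and write $w_y(i)=1/(q_y(i)+\tau)\in[1/2,1/\tau]$. We use the Chernoff bound: a sum of independent $[0,1]$-valued variables with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.

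**Lower bound.** The rows in $B$ are unchanged, so
$$\tau MH'_y\ge\sum_{i\in B}\tau w_y(i).$$
The right side has mean $p\tau MH_y\ge p\tau M/2$. Hence $H'_y\ge(p/2)H_y$, except with probability $e^{-p\tau M/16}$.

**Upper bound.** The columns in $B$ are unchanged, so
$$Mq'_y(i)\ge|\{j\in B:Z_{ij}\ne y\}|.$$
If $q_y(i)>\tau$, this gives $q'_y(i)\ge(p/2)q_y(i)$, except with probability $e^{-p\tau M/8}$. If $q_y(i)\le\tau$, then $q'_y(i)+\tau\ge(q_y(i)+\tau)/2$ always holds. In both cases $w'_y(i)\le(2/p)w_y(i)$. When this holds for every $i$, we get $H'_y\le(2/p)H_y$.

The exceptional events depend on $y$ only through the positions of $y$ in $Z$. At most $M^2$ answers occur in $Z$, and all other answers give identical events. Since $p\tau M\ge\tau^{-1/2}$, the total exceptional probability is at most
$$(M^2+1)(M+1)\exp(-\tau^{-1/2}/16)=o(\delta).\qquad∎$$

### A.4 Proof of Proposition 3

For $y\ne z$, symmetry of the table gives
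$$1\le\mathbf 1\{Z_{ij}\ne y\}+\mathbf 1\{Z_{ji}\ne z\}\quad\text{for all }i,j.\tag{3}$$

**(a)** Multiply (3) by $w_y(i)w_z(j)$ and average over $i$ and $j$. Since all weights are at most $1/\tau$,
$$H_yH_z\le\frac1{\tau M}\sum_iw_y(i)q_y(i)+\frac1{\tau M}\sum_jw_z(j)q_z(j)\le\frac2\tau.$$

**(b)** For $0\le k<J$, let $A_{y,k}=\{i:w_y(i)>2^k\}$ and $a_{y,k}=|A_{y,k}|/M$. Every $i\in A_{y,k}$ has $q_y(i)<2^{-k}$. Summing (3) over $A_{y,k}\times A_{z,k}$ gives
$$a_{y,k}\,a_{z,k}\le2^{-k}(a_{y,k}+a_{z,k}).$$
So for each $k$, at most one answer has $a_{y,k}>2^{1-k}$. Exclude these answers, of which there are at most $J$.

Since $w_y(i)\le2^J$, we have $w_y(i)\le1+\sum_{k<J}2^k\mathbf 1\{i\in A_{y,k}\}$. Every remaining answer therefore satisfies
$$H_y\le1+\sum_{k<J}2^ka_{y,k}\le1+2J.\qquad∎$$

### A.5 Proof of Theorem 1

Put $b_1=\delta^{1+3\gamma/8}(2J+1)^\alpha$ and $b_2=2^\alpha\delta^{1+\gamma/4}$. Then $Jb_1+J^2b_2=o(\delta)$. Since $\tau^\alpha=\delta^{1+\gamma/2}$, we have
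$$v_y+b_1=\max\{b_1,\ \delta^{-\gamma/8}(\tau H_y)^\alpha\}.\tag{4}$$
By Proposition 3, in every table at most $J$ of the $v_y$ are nonzero, and
$$v_yv_z\le\delta^{-\gamma/4}(2\tau)^\alpha=b_2\quad\text{for }y\ne z.\tag{5}$$

**Privacy.** Fix two tables that satisfy the conclusion of Proposition 2, and let $P,P'$ be the resulting output distributions. Because $(2/p)^\alpha=e^\epsilon$, equation (4) gives
$$v_y\le e^\epsilon v'_y+(e^\epsilon-1)b_1,$$
and the same holds with the tables exchanged. Summing the exchanged inequality over the nonzero $v'_y$, and using $Jb_1\le1$, gives $1+V'\le e^\epsilon(1+V)$. Hence $P(\perp)\le e^\epsilon P'(\perp)$.

The function $\psi(v)=v/(1+v)$ is increasing and 1-Lipschitz, and satisfies $\psi(e^\epsilon v)\le e^\epsilon\psi(v)$. So
$$P(y)\le\psi(v_y)\le e^\epsilon\psi(v'_y)+e^\epsilon b_1.$$
By (5),
$$\psi(v'_y)-P'(y)=\frac{v'_y(V'-v'_y)}{(1+v'_y)(1+V')}\le Jb_2.$$
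At most $J$ answers have $P(y)>0$. Therefore every $E\subseteq\mathcal Y\cup\{\perp\}$ satisfies
$$P(E)\le e^\epsilon P'(E)+e^\epsilon(Jb_1+J^2b_2).$$
The argument is symmetric in the two tables. Averaging over the coupling of Proposition 2 shows that the mechanism is $(\epsilon,o(\delta))$-DP. The remaining slack allows all sampling to be done in finite precision, with total variation error $o(\delta)$.

**Utility.** Each off-diagonal entry has the law of $g(x_{1-\rho})$, and the diagonal is a $1/M\le\tau$ fraction of the table. By Proposition 1 and Markov's inequality, $\frac1M\sum_iq_y(i)\le2\tau$ with probability at least $1-\delta^{50/\epsilon}$.

On this event, Jensen's inequality gives $H_y\ge1/(3\tau)$, so $v_y\ge3^{-\alpha}\delta^{-\gamma/8}-b_1$. By (5), $V-v_y\le Jb_2/v_y\le1$. The output then differs from $y$ with probability at most $2/v_y=O(\delta^{\gamma/8})$.

**Running time.** There are at most $mM^2$ calls. By (2) and $m\le1/p$,
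$$\log(mM^2)=O(\ell t)=O\Big(\frac t\gamma\log\frac1{\gamma\eta\lambda}\Big),$$
which is the stated bound. Scores are needed for at most $M^2$ answers, and each takes $O(M^2)$ comparisons and arithmetic operations. ∎

## Appendix B. Lower bounds and the price of privacy

We repeatedly use the following fact. If $k\le\theta t_0$ for a fixed $\theta<1$, then
$$e^{\epsilon k}(k+1)\delta=o(1).\tag{6}$$

**Proof of Theorem 2(a).** Choose $\theta'$ with $\theta/(1-\eta)<\theta'<1$, and let $k=\lfloor\theta't_0\rfloor$. Take disjoint datasets $x^y$ of size $k$, for $y=1,\dots,\lceil1/\delta\rceil$. Let $f$ return $y$ on nonempty subsets of $x^y$, and $0$ elsewhere. By Hoeffding's inequality,
$$\mathbb E\,\mathrm{inst}_{\theta t_0}(x^y_{1-\eta},y)=\Pr[\mathrm{Bin}(k,1-\eta)\le\theta t_0]\le\delta^\kappa$$
for some $\kappa>0$. For any algorithm $\mathcal A$, some $y$ has $\Pr[\mathcal A(\emptyset)=y]\le\delta$. If $\mathcal A$ is private, (1) and (6) give $\Pr[\mathcal A(x^y)=y]=o(1)$. ∎

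**Proof of Theorem 2(b).** Let $k=\lfloor\theta t_0\rfloor$. Choose $y$ uniformly from $\{1,\dots,\lceil1/\delta\rceil\}$, and independently choose a uniform $k$-subset $S$ of a dataset $x$. Define two estimators:

- $f_y(W)=y$ if $|W|\ge(1-2\eta)|x|$, and $f_y(W)=0$ otherwise.
- $f_{y,S}$ agrees with $f_y$, except that it returns $0$ whenever $W\cap S=\emptyset$.

For $|x|$ large enough, $f_y$ satisfies the hypothesis of Theorem 1(2). With this oracle, the mechanism outputs $y$ on input $x$ with probability at least $2/3$.

That execution is independent of $S$, so each of its queries distinguishes the two oracles with probability at most $(2\eta)^k$. Suppose it makes fewer than $\frac13(2\eta)^{-k}$ calls. Then with oracle $f_{y,S}$, it outputs $y$ on input $x$ with probability at least $1/3$, averaged over $y$ and $S$.

On input $x\setminus S$, every call to $f_{y,S}$ returns $0$. The mechanism then outputs $y$ with average probability at most $\delta$. This contradicts (1) and (6). ∎

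**Proof of Theorem 3(a).** Choose $\gamma,\eta$ so small that $s'=s/(1-\eta)<1$ and
$$\kappa'=\kappa-\frac{1+\gamma}\epsilon\log\frac1{1-s'}>0.$$
Define the estimator $f'(z)=f(z_{s'})$. Conditioning on the deletion of a set $S\subseteq z$ gives
$$\Pr[f'(z)\ne y]\ge(1-s')^{|S|}\Pr[f'(z\setminus S)\ne y].$$
The instability of $f'$ at radius $t=(1+\gamma)t_0$ therefore satisfies
$$\mathbb E\,\mathrm{inst}_t(X_{1-\eta},y)\le(1-s')^{-t}\Pr[f(X_s)\ne y]\le\delta^{\kappa'}.$$
Apply Theorem 1 to $f'$ with $\beta=\max\{\delta^{\kappa'/2},e^{-t}\}$. By Markov's inequality, its utility hypothesis fails with probability at most $\delta^{\kappa'/2}$. ∎

**Proof of Theorem 3(b).** Write $\Lambda=\log(1/\delta)$, and set
$$u=\frac\kappa{\log(1/(1-s))}<\frac1\epsilon,\qquad d=\frac u{1-s},\qquad I_d(v)=d-v-v\log\frac dv .$$
The function $I_d$ decreases strictly to zero on $(0,d]$. Hence $\nu:=I_d(u)=sd-\kappa$ is positive. Let $N=\lfloor\delta^{-\nu}\rfloor$ and $n=N+\lceil1/\delta\rceil$.

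*The model.* The ground truth is a uniformly random $N$-subset $C$ of $[n]$. The graph $G$ contains each pair inside $C$ independently with probability $q=d\Lambda/(N-1)$, and has no other edges. Let $f$ return the set of non-isolated vertices. Then
$$\Pr[f(G_s)\ne C]\le N(1-sq)^{N-1}\le\delta^{sd-\nu}=\delta^\kappa.$$

*A vertex of low degree.* Fix $u'$ with $u<u'<\min\{d,1/\epsilon\}$, and put $k=\lfloor u'\Lambda\rfloor$. By Stirling's formula, a given vertex of $C$ has degree at most $k$ with probability $\varphi\ge\delta^{I_d(u')+o(1)}$. Thus $N\varphi\to\infty$.

Two given vertices of $C$ both have degree at most $k$ with probability at most
$$\Pr[\mathrm{Bin}(N-2,q)\le k]^2\le\frac{\varphi^2}{(1-q)^2}.$$
Since $q\to0$, Chebyshev's inequality shows that some vertex of $C$ has degree at most $k$, with probability $1-o(1)$.

*Privacy.* Choose $v$ uniformly among the vertices of $C$ of minimum degree. Delete its edges to obtain $G'$, and let $C'=C\setminus\{v\}$. The law of $(C',G',v)$ is invariant under permutations of $[n]$, and permutations of $[n]\setminus C'$ fix $(C',G')$. So, given $(C',G')$, the vertex $v$ is uniform on $[n]\setminus C'$. Every algorithm therefore has $\Pr[\mathcal A(G')=C]\le\delta$.

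If $\mathcal A$ is private, apply (1) whenever $v$ has degree at most $k$. By (6),
$$\Pr[\mathcal A(G)=C]\le o(1)+e^{\epsilon k}(k+1)\delta=o(1).\qquad∎$$

## Appendix C. Labeled SBMs

The function $I(z;\mu)$ is jointly continuous for $z\ge0$ and $\mu>0$. It is convex and coercive in $z$, and vanishes at $z=\mu$. Hence $T_k$ is compact and depends continuously on $\mu_k$ in Hausdorff distance. In particular, $R$ is continuous in $Q$.

We use one external result.

**Lemma 2** ([HWX16, Theorem 5]). *Let $A$ be an $n\times n$ symmetric matrix with zero diagonal and independent $[0,1]$-valued entries above the diagonal. Suppose that $\mathbb EA_{ij}\le q$, where $c_0\log n/n\le q\le1-c_1$ for constants $c_0,c_1>0$. For every $c_2>0$ there is $C$ such that $\|A-\mathbb EA\|\le C\sqrt{nq}$ with probability at least $1-n^{-c_2}$.*

### C.1 Proof of Theorem 4(a) and (c)

The estimator follows the usual scheme of an approximate clustering followed by local refinement [AS15, YP16]. Define
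$$T_k^u=\{z-w:\ z\in T_k,\ w\ge0,\ \|w\|_1\le u\}.$$
If $z-w=z'-w'$ with $w,w'\ge0$, then $w\ge(z-z')_+$ and $w'\ge(z'-z)_+$. Since $u<R$, the compact sets $T_k^u$ are therefore disjoint. Choose $\zeta>0$ such that their mutual $\ell_1$ distances exceed $10\zeta$.

**Two typical events.** Let $A^h$ be the adjacency matrix of label $h$. Let $P^h$ be the block-constant matrix with entries $Q^h_{kl}\log n/n$, including on the diagonal. With probability $1-n^{-\Omega(1)}$, both of the following hold:

1. $\|A^h-P^h\|=O(\sqrt{\log n})$ for every $h$.
2. For every $k$, the profile of every vertex of $C_k$ is within $\ell_1$ distance $\zeta$ of $T_k$.

The first follows from Lemma 2. For the second, let $\mu_k^{(n)}\to\mu_k$ be the exact mean profile of a vertex in $C_k$. Its vector $W$ of edge counts satisfies
$$\mathbb Ee^{\langle\theta,W\rangle}\le\exp\Big(\log n\sum_j\mu^{(n)}_{kj}(e^{\theta_j}-1)\Big).$$
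Optimizing over $\theta$ gives $\Pr[W=z\log n]\le n^{-I(z;\mu_k^{(n)})}$.

All degrees are $O(\log n)$ with probability $1-O(1/n)$, which leaves polylogarithmically many possible profiles. By compactness, those at distance at least $\zeta$ from $T_k$ have $I(z;\mu_k^{(n)})\ge1+\Omega(1)$. A union bound over profiles and vertices proves the second claim.

Fix a graph satisfying both events, and delete any set of at most $u\log n$ edges. Call the resulting matrices $\tilde A^h$. The change has Frobenius norm $O(\sqrt{\log n})$, so
$$\|\tilde A^h-P^h\|=O(\sqrt{\log n}).\tag{7}$$
Every vertex of $C_k$ now has its profile within $\zeta$ of $T_k^u$. The rest of the proof is deterministic and uniform over the deleted set.

**Initialization.** Let $P=[P^1\cdots P^L]$, which has rank at most $K$. Let $\hat P$ be a best rank-$K$ approximation of $[\tilde A^1\cdots\tilde A^L]$. The matrix $\hat P-P$ has rank at most $2K$ and, by (7), operator norm $O(\sqrt{\log n})$. Hence $\|\hat P-P\|_F^2=O(\log n)$.

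Put $r^2=(\log n)^{3/2}/n$. Call a row of $\hat P$ *good* if it is within Euclidean distance $r$ of the corresponding row of $P$. All but $o(n)$ rows are good. Since the $\mu_k$ are distinct, rows of $P$ from different communities are $\Omega(\log n/\sqrt n)\gg r$ apart.

Repeat the following $K$ times. Choose the remaining row whose ball of radius $2r$ contains the most remaining rows, and remove those rows as one cluster. Afterwards, assign leftover rows to the first cluster.

Any such ball meets the good rows of at most one community. A ball centered at a good row contains all good rows of that community. By maximality, each step therefore captures all but $o(n)$ vertices of a new community, together with $o(n)$ others. After relabeling, the initial clustering has $o(n)$ errors.

Let $\hat\mu_k$ be the average profile of the $k$th initial cluster, computed with respect to the initial clustering. Applying (7) to the cluster indicator vectors gives $\hat\mu_k=\mu_k+o(1)$. So the set $\hat T_k^u$ defined from $\hat\mu_k$ is within Hausdorff distance $o(1)$ of $T_k^u$.

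**Refinement.** In each round, compute all profiles with respect to the current clustering. Then assign each vertex to the $k$ for which $\hat T_k^u$ is nearest in $\ell_1$ distance. The dimension is constant, so grid search computes these distances to accuracy $o(1)$ in polynomial time.

Let $E$ be the current set of misclassified vertices, with $|E|=o(n)$. The computed profile of vertex $i$ differs from its true profile by at most $2\sum_h(\tilde A^h\mathbf 1_E)_i/\log n$ in $\ell_1$ norm. By (7),
$$\|\tilde A^h\mathbf 1_E\|_2=O\big(\sqrt{|E|\log n}\big)+O\big(|E|\log n/\sqrt n\big)=o\big(\sqrt{|E|}\log n\big).$$
So the difference exceeds $\zeta$ for at most $|E|/2$ vertices. Every other vertex has a computed profile within $2\zeta+o(1)$ of the correct set $\hat T_k^u$, and is classified correctly. After $\lceil\log_2n\rceil+1$ rounds no errors remain. On other inputs we impose the same polynomial time limit and return a fixed partition if any step is undefined. This proves (a).

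For (c), note that $G_{1-\eta}$ is a labeled SBM with rates $(1-\eta)Q$. By continuity of $R$, the number $u=(1+\gamma)c/\epsilon$ is below the radius of this model when $\gamma$ and $\eta$ are small. Part (a) and Corollary 1 complete the proof. ∎

### C.2 Proof of Theorem 4(b)

Take $k\ne l$ and a pair of profiles attaining $R$. Move the two profiles slightly toward $\mu_k$ and $\mu_l$, respectively. This gives positive vectors $z,z'$ with
$$I(z;\mu_k)<1,\qquad I(z';\mu_l)<1,\qquad\Delta(z,z')<u.$$
Let $w=\lfloor z\log n\rfloor$ and $w'=\lfloor z'\log n\rfloor$, coordinatewise. Fix integers $n_1,\dots,n_K$ with sum $n-1$ and $n_j/n\to\pi_j$.

In the first model, assign vertices to communities uniformly at random with sizes $n_j$, except that $C_k$ has size $n_k+1$. Let $E_i$ be the event that $i\in C_k$ and that $i$ has count vector $w$. Given the assignment, Stirling's formula shows that each $i\in C_k$ satisfies $E_i$ with probability $\varphi=n^{-I(z;\mu_k)+o(1)}$.

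For distinct $i,j\in C_k$, the events $E_i$ and $E_j$ are independent given the state of the pair $\{i,j\}$. Each has conditional probability at most $(1+o(1))\varphi$ if the pair is not an edge. If it is an edge, which happens with probability $o(1)$, the conditional probability is $O(\varphi)$, by the ratio of adjacent multinomial probabilities. Hence $N=\sum_i\mathbf 1\{E_i\}$ satisfies $\mathbb EN\to\infty$ and $\mathbb E|N/\mathbb EN-1|\to0$.

Choose $i$ uniformly among the vertices satisfying $E_i$. The joint law of the assignment, the graph and $i$ is within total variation distance $\mathbb E|N/\mathbb EN-1|=o(1)$ of the law obtained by first choosing $i$ uniformly and then conditioning on $E_i$.

Now delete uniformly random edges of each type at $i$ until its count vector is $\min(w,w')$. For large $n$, this takes $\|(w-w')_+\|_1\le u\log n$ deletions. Under the conditioned law, the result has the following description:

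- The vertex $i$ is uniform.
- The other vertices form an SBM with uniformly assigned communities of sizes $n_1,\dots,n_K$.
- The edges at $i$ are uniform subject to having count vector $\min(w,w')$.

In the second model, give the extra vertex to $C_l$ and repeat the construction with $w'$. The resulting description is identical, but the true partition now places $i$ in $C_l$ rather than $C_k$.

The error probabilities of any estimator on the two modified graphs therefore sum to at least $1-o(1)$. Each error probability is at most the expected instability at radius $u\log n$ in the corresponding model. In one of the two models, and hence for some fixed partition, this expectation is at least $1/2-o(1)$. ∎
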